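# Perfect clustering of functional data with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Curves from populations whose mean differences are rough relative to the noise can be classified with vanishing error. We ask when they can also be clustered with vanishing error, from the data alone and with no model for the noise. For any number of populations that differ by translation, we construct a list of partitions whose length is bounded independently of sample size and dimension. The error of one of them is within a constant factor of the penalised error of the best projection rule chosen with knowledge of the labels, whenever the latter is small. The noise curves may be heavy tailed, dependent or deterministic. For random samples, we prove that all perfect clusterings of a distribution are built from one family of independent factors, and we recover the clusters and their number whenever they are identifiable. Under polynomial separation, labels would improve the worst-case rate by at most a logarithmic factor. The procedure needs a lower bound on the share of variance due to the clusters. We prove that, without prior information, no procedure beats random guessing for every distribution, even among those whose clusters are identifiable and can be classified perfectly.

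**Keywords:** asymptotically perfect clustering, identifiability, location mixture, oracle inequality, projection pursuit, universal consistency.

## 1 Introduction

We study the problem of dividing unlabelled curves $X_1,\ldots,X_n$, observed on an interval $\mathcal I$, according to the populations they come from. When labels are available, Delaigle and Hall (2012) discovered that the error of a classifier based on one projection can tend to zero. Delaigle, Hall and Pham (2019), DHP below, asked whether the same is possible without labels. Under moment conditions, they showed that $k$-means separates two populations once the curves are projected in a suitable direction. However, that direction is computed from the unknown means and covariance. Their theory does not show that it can be found from the data, and it covers more than two populations only when these form a binary hierarchy.

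The difficulty is that unspecified noise can have clusters of its own. Infinitely many projections may split it into groups that look tighter, in any finite sample, than the true ones. We show that this obstacle is real. There is a class of distributions, each with exactly one perfect clustering and each satisfying the separation condition of DHP, on which every procedure has worst-case limiting error $1/2$ (Theorem 5).

Our main result is that one number removes the obstacle, whatever the noise. Given a lower bound on the share of variance due to the clusters, we compute a list of bounded length, one entry of which is nearly as accurate as the best projection rule chosen using the labels (Theorem 1). This finite sample result holds for any number of populations, in any arrangement. We then describe all the perfect clusterings that a distribution can have (Theorem 2). If only one of them respects the lower bound, we select it from the list and estimate the number of clusters (Theorem 3), at a nearly optimal rate (Theorem 4). Section 4 treats heteroscedastic populations and computation. Proofs are in the appendix.

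## 2 Methodology for clustering

### 2.1 Ideal clusters and existing approaches

Suppose that the data lie in $L_2(\mathcal I)$ and satisfy
$$X_i=\nu_{Y_i}+Z_i,\qquad 1\le i\le n. \tag{2.1}$$
Here $\nu_1,\ldots,\nu_K$ are distinct functions, $K\ge2$, the unobserved labels $Y_i$ are independent with $P(Y_i=k)=\rho_k>0$, and $(Z_1,\ldots,Z_n)$ is independent of the labels. Put $\rho=\min_k\rho_k$ and $J=K(K-1)/2$. For asymptotic results we also assume that
$$\text{the } Z_i \text{ are independent copies of } Z, \text{ where } E(Z)=0 \text{ and } E\|Z\|^2<\infty, \tag{2.2}$$
and we write $(X,Y)$ for a generic observation.

Let $x(\psi)=\int_{\mathcal I}x\psi$. Fix a complete orthonormal sequence $\chi_1,\chi_2,\ldots$, such as the Haar basis, and let $V_r$ be the span of its first $r$ terms. With $0/0=0$, define
$$c_r=\min_{k\ne l}\ \sup_{\psi\in V_r}\frac{\{\nu_k(\psi)-\nu_l(\psi)\}^2}{\operatorname{var}Z(\psi)}. \tag{2.3}$$
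The separation condition of DHP, their (3.17), imposed on each pair of populations, is
$$c_r\to\infty. \tag{2.4}$$
It does not depend on the basis. For Gaussian noise it is necessary even for perfect classification (Berrendero et al., 2018).

We work with a weaker condition. A *rule* $g$ of dimension $r$ with $L$ windows consists of a function $\psi\in V_r$ and centres $b_1,\ldots,b_L$ such that $|b_k-b_l|>4$ for $k\ne l$. It sets $g(x)=k$ if $|x(\psi)-b_k|\le1$. If there is no such $k$, then $g(x)=0$ and $x$ is unassigned, which we always count as an error. Since $\psi$ is not normalised, the only constraint is that the gaps between windows are wider than the windows.

Let $e_r$ be the infimum of $P\{g(X)\ne Y\}$ over rules of dimension $r$ with $K$ windows. We show in Appendix A.1 that
$$e_r\le 64J^4/c_r. \tag{2.5}$$
Thus a single projection suffices for any $K$.

We call $Y$ an *ideal clustering* of $X$ if (2.1) and (2.2) hold and $e_r\to0$. Then $Y$ is almost surely a function of $X$. Clusterings that differ only in the names of their labels are regarded as equal. By (2.5), condition (2.4) implies that $Y$ is ideal.

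Existing guarantees use further structure. Cuesta-Albertos and Dutta (2023) treat Gaussian processes, excluding those that differ only in location, and Chakrabarty et al. (2025) analyse a kernel method in an oracle setting. In finite dimensions, Davis et al. (2021) allow an unknown covariance, for noise that is Gaussian or satisfies a transportation-cost inequality. Translation mixtures with unknown noise have been identified through symmetry (Hunter et al., 2007) or through dependence between labels (Gassiat and Rousseau, 2016). Our procedure draws on two older ideas: searching for projections with empty gaps (Ben-David et al., 2009; Pavlidis et al., 2016), and returning a list of clusterings (Balcan et al., 2008).

### 2.2 A window algorithm for functional data

Write $P_n$ for proportions in the sample, and let $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. For a rule of dimension $r$ with $L$ windows, we measure tightness by
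$$\widehat T(g)=P_n(g=0)+\Delta(g),\qquad \Delta(g)=(r+L)\,n^{-1}\log n .$$

Let $\hat\rho_k$ and $\bar X_k$ be the proportion and the mean of the curves with $g(X_i)=k$, and let $\hat v=n^{-1}\sum_i\|X_i-\bar X\|^2$. The *strength* of $g$ is
$$\hat\omega(g)=\min_{k\ne l}\ \frac{\hat\rho_k\hat\rho_l}{\hat\rho_k+\hat\rho_l}\,\frac{\|\bar X_k-\bar X_l\|^2}{\hat v},$$
taken to be zero if a cluster is empty or $\hat v=0$. This is the smallest of Ward's (1963) merging costs, as a fraction of total variance. For a partition into two clusters it is the fraction of variance explained. Define $\hat\omega(Y)$ likewise from the true labels, and let $\omega(Y)$ be its population version.

Let $u_g^{kl}$ be the vector with entries $1\{g(X_i)=k\}/\hat\rho_k-1\{g(X_i)=l\}/\hat\rho_l$, rescaled so that $\|u_g^{kl}\|_n=1$. The *affinity* of two rules with $K$ windows is
$$a(g,g')=\max_\pi\prod_{k<l}\big|\langle u_g^{kl},u_{g'}^{\pi(k)\pi(l)}\rangle_n\big|,$$
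where $\pi$ ranges over permutations. For two partitions into two clusters it is their absolute correlation.

Given $\eta\in(0,1)$, the algorithm has two steps.

1. For each $K\ge2$, build a list $\mathcal L_K$ as follows. Consider the rules $g$ with $K$ windows such that $\hat\omega(g)\ge\eta$ and $a(g,g')\le\eta^J/2$ for every $g'$ already listed. Append one that minimises $\widehat T$. Repeat until no rule qualifies.
2. Let $\widehat D(g)$ be the largest $L_1$ Wasserstein distance between the empirical distributions of the residual curves $X_i-\bar X_k$ in two clusters of $g$. Choose $\hat g$ to minimise $\widehat T+\widehat D$ over all the lists. If they are empty, return a single cluster.

Ties are broken arbitrarily. We shall see that $\mathcal L_K$ is empty for $K>2/\eta+1$. We measure error by $d_n(g,Y)=\min_\pi P_n\{g(X)\ne\pi(Y)\}$ when $g$ has the correct number of clusters, and put $d_n=1$ otherwise.

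## 3 Theoretical properties of clustering methodology

### 3.1 A finite sample bound for arbitrary noise

Our benchmark is the penalised training error of someone who knows all the labels:
$$\hat\epsilon_n=\min_g\big[P_n\{g(X)\ne Y\}+\Delta(g)\big],$$
where the minimum is over rules of any dimension with $K$ windows.

**Theorem 1.** *For any data, $\mathcal L_K$ has at most $2\eta^{-J}$ entries. Assume (2.1) and let $\eta'>\eta$. There is an $\epsilon_0>0$, depending only on $K$, $\rho$, $\eta$ and $\eta'$, such that the following holds with probability at least $1-n^{-2}$. If $\hat\omega(Y)\ge\eta'$ and $\hat\epsilon_n\le\epsilon_0$, then some $g\in\mathcal L_K$ satisfies*
$$d_n(g,Y)\le 8\,\widehat T(g)/\rho\le 8\,\hat\epsilon_n/\rho .$$

The noise curves in Theorem 1 can be any $n$ fixed functions. If they share the distribution of $Z$, however they depend on each other, then $E(\hat\epsilon_n)\le 64J^4/c_r+(r+K)n^{-1}\log n$ for every $r$. The theorem therefore also covers populations that are well, but not perfectly, separated.

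The proof rests on a simple observation. The order in which a rule places two assigned curves depends only on their difference. As a result, a tight rule must either reproduce the true partition or be blind to the difference between two of the populations. In the second case it has small affinity with the truth, so listing it does not exclude the truth from later steps.

### 3.2 Structure of ideal clusterings

The next theorem shows how a distribution can have several ideal clusterings.

**Theorem 2.** *Let $E\|X\|^2<\infty$. There is a decomposition, with finitely or countably many terms,*
$$X=E(X)+\sum_jU_j+Z_0,$$
*in which $Z_0,U_1,U_2,\ldots$ are independent and centred, and each $U_j$ is nonzero and takes finitely many values. It has the following property. For every ideal clustering $X=\nu_Y+Z$, each $U_j$ is a function either of $Y$ or of $Z$, only finitely many are functions of $Y$, and their sum is $\nu_Y-E(X)$. Moreover:*

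*(i) At most $2^{\lfloor1/\eta\rfloor}-1$ ideal clusterings have strength at least $\eta$. Among these, at most $1/\eta$ have a prime number of clusters, and those are mutually independent.*

*(ii) Let $Y$ be ideal. Suppose that $(\rho_k)$ is not the joint distribution of two independent nonconstant variables, and that $Z$ has no nonconstant, finitely valued function $U$ independent of $Z-U$. Then $Y$ is the only ideal clustering of $X$.*

For example, two populations are identifiable unless the noise is itself a mixture of mutually singular translates of one distribution. If $\xi_1,\ldots,\xi_m$ are independent random signs, then $X=\sum_{j\le m}\xi_j\chi_j$ has $m$ ideal clusterings into two groups, each of strength $1/m$. Hence a list is unavoidable in Theorem 1, and for $K=2$ its length has the optimal order $1/\eta$.

### 3.3 Asymptotically perfect clustering

Put $\epsilon_n=\min_r(e_r+rn^{-1}\log n)$. This tends to zero whenever $Y$ is ideal.

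**Theorem 3.** *Assume (2.1) and (2.2), that $Y$ is ideal, as is the case under (2.4), and that $\omega(Y)>\eta$. Then, almost surely:*

*(i) $\min_{g\in\mathcal L_K}d_n(g,Y)=O(\epsilon_n)$;*

*(ii) $\min_{Y'}d_n(\hat g,Y')\to0$, where $Y'$ ranges over the ideal clusterings of strength at least $\eta$;*

*(iii) if $Y$ is the only such clustering, then $\hat g$ has $K$ windows for all large $n$, and $d_n(\hat g,Y)=O(\epsilon_n)$.*

If $c_r\ge r^\beta$ for some $\beta>0$, then (2.5) gives the rate $(n^{-1}\log n)^{\beta/(1+\beta)}$. If in addition $Z$ is Gaussian, using normal tails in the proof of (2.5) gives $n^{-1}(\log n)^{1+1/\beta}$. The algorithm needs to know neither $\beta$ nor the tails.

### 3.4 Limits of what can be achieved

Labels cannot improve the first of these rates by more than a logarithmic factor.

**Theorem 4.** *Let $\beta>0$, and consider any sequence of classifiers trained on $n$ labelled curves. There is a model satisfying (2.1) and (2.2), with $K=2$, $\rho=1/2$, $\omega(Y)\ge2/3$ and $c_r\ge r^\beta$ for all $r$, under which*
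$$\limsup_{n\to\infty}\,n^{\beta/(1+\beta)}\,P(\text{a new curve is misclassified})>0 .$$

By Theorem 2(i), Theorem 3(iii) applies to these models with $\eta=0.6$. The exponential classification rates of Wakayama and Imaizumi (2024) are derived from a hard margin between the populations. In our construction the supports of the populations touch, although (2.4) holds.

One might hope to dispense with $\eta$, for instance by letting it decrease slowly with $n$. This cannot be done. Let $\mathcal P$ be the class of models satisfying (2.1), (2.2) and (2.4), with $K=2$ and $\rho=1/2$, such that:

- the covariance function of $Z$ is bounded and strictly positive definite;
- every projection of $Z$ has kurtosis at most 3;
- $Y$ is the only ideal clustering of $X$.

**Theorem 5.** *For every sequence of procedures $\hat y_n$ that divide $X_1,\ldots,X_n$ into two groups,*
$$\sup_{\mathcal P}\ \limsup_{n\to\infty}E\{d_n(\hat y_n,Y)\}=1/2 .$$

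The distribution is held fixed as $n$ grows, so this is a failure of consistency and not merely of uniformity. It applies to the data-driven algorithm of DHP, however it is tuned. It does not contradict their Theorem 2, which uses the true projection. Each member of $\mathcal P$ can be classified perfectly from labelled data and, by Theorem 3, clustered perfectly given any $\eta<\omega(Y)$.

## 4 Extensions

### 4.1 Heteroscedastic populations

If the populations are not translates of each other, some other restriction is needed. For instance, if $X$ takes the values $\chi_1,\ldots,\chi_m$, every grouping of them is perfectly separated by a projection. We assume that all projections of each population are unimodal, which covers Gaussian and log-concave processes with arbitrary covariances.

No bound on the strength is then required. Call a rule *admissible* if $\min_{l\ge1}P_n(g=l)\ge100\,\widehat T(g)$. Among admissible rules with the largest number of windows, let $\tilde g$ minimise $\widehat T$.

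**Theorem 6.** *Let the $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $Y$ takes $K\ge1$ values. Suppose that $X(\psi)$ is unimodal given $Y=k$, for all $\psi$ and $k$, and that $e_r\to0$. Then, almost surely, $\tilde g$ has $K$ windows for all large $n$, and $d_n(\tilde g,Y)=O(\epsilon_n)$.*

Bound (2.5) remains valid with $Z=X-E(X\mid Y)$. Thus condition (5.2) of DHP implies $e_r\to0$, and their condition (5.3) of comparable spreads is not needed.

### 4.2 Computation

Step 1 is a combinatorial search. For two populations, the rate given by (2.5) can also be attained by linear programming.

Start from a pilot clustering. For each $r\le n$, minimise
$$n^{-1}\sum_i(|W_i|-5)_++rn^{-1}\log n$$
over $W_i=X_i(\psi)-b$, with $\psi\in V_r$ and $b\in\mathbb R$. Impose the constraint that the mean of $W_i$ in the second pilot cluster exceeds that in the first by at least 7. Choose the best $r$, and cluster by the sign of $W_i$.

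**Theorem 7.** *Assume (2.1), (2.2) and (2.4), with $K=2$. If the error of the pilot tends to zero in probability, then the error of the resulting clustering is $O_p\{\min_r(c_r^{-1}+rn^{-1}\log n)\}$.*

Under the conditions of Theorem 3(iii), its proof shows that $\hat g$ also classifies new curves with vanishing error. A pilot can therefore be computed from the first $\lfloor\log n\rfloor$ curves. For fixed $\eta$, these have polynomially many labellings. Each can be tested by linear programming, and rules with $\widehat T>1$ can be ignored. The whole procedure then requires polynomially many linear programs of polynomial size.

## 5 Discussion

In translation models, the separation that permits perfect classification by a projection also permits perfect clustering, with two qualifications. The distribution may contain other discrete factors, and the true factor must be known not to be arbitrarily weak. Theorems 2 and 5 show that neither qualification can be removed. Gaussianity, a hierarchy among the means and knowledge of $K$ are all unnecessary.

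Our results are theoretical. We have not optimised the constants or studied the algorithms numerically, and the pilot in section 4.2 would need very large samples. We do not know whether the finite sample guarantee of Theorem 1 can be attained in polynomial time, or whether the logarithm in $\epsilon_n$ is necessary.

## A Technical arguments

### A.1 Preliminary results

We first prove (2.5). Let $0<c<c_r$. For each $k<l$, choose $\psi_{kl}\in V_r$ with $(\nu_k-\nu_l)(\psi_{kl})=1$ and $\operatorname{var}Z(\psi_{kl})\le1/c$. Put $\psi=8J\sum_{k<l} t_{kl}\psi_{kl}$, where the $t_{kl}$ are independent and uniform on $[-1,1]$. Conditioning on all coefficients but $t_{kl}$ shows that $|(\nu_k-\nu_l)(\psi)|\le4$ has probability at most $1/(2J)$. Hence, for some choice of coefficients, the centres $b_k=\nu_k(\psi)$ define a rule. Since $\operatorname{var}Z(\psi)\le64J^4/c$, Chebyshev's inequality gives (2.5).

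Given a rule $g$, the *pattern* of a function $z$ is the vector $s$ with entries $s(k)=g(\nu_k+z)$, $1\le k\le K$. It is *complete* if no entry is zero. Order the windows by writing $k\prec l$ if $b_k<b_l$.

**Lemma 1.** *Let $s$ and $s'$ be complete patterns of one rule.*

*(i) $s(k)\prec s(l)$ if and only if $s'(k)\prec s'(l)$. In particular, $s(k)=s(l)$ if and only if $s'(k)=s'(l)$.*

*(ii) If $s(k)\prec s'(k)$ for one $k$, then this holds for every $k$.*

*(iii) A rule with $K$ windows has at most $K$ complete patterns. Either it is* blind*, meaning that for some $k\ne l$ all its complete patterns satisfy $s(k)=s(l)$, or it has exactly one complete pattern, which is a permutation.*

*Proof.* If $x$ and $x'$ are both assigned, then $g(x)\prec g(x')$ if and only if $(x'-x)(\psi)>2$. This gives (i) and (ii). By (ii), distinct complete patterns have distinct first entries, so there are at most $K$. If the rule is not blind, then by (i) it has a complete pattern with distinct entries. That pattern is a permutation, and by (i) every complete pattern equals it. ∎

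**Lemma 2.** *Assume (2.1) and (2.2), and let $f_k(X)=P(Y=k\mid X)$. Let $g_m$ be rules with $K$ windows such that $1\{g_m(X)=k\}\to f_k(X)$ weakly in $L_2(P)$ for $1\le k\le K$. Then $P\{g_m(X)\ne Y\}\to0$.*

*Proof.* We have $P\{g_m(X)=0\}\to0$. Since each $\rho_k>0$, the pattern of $Z$ is complete with probability tending to one.

Suppose that infinitely many $g_m$ are blind to the same pair $k\ne l$. Along them, $P(g_m=j\mid Y=k)-P(g_m=j\mid Y=l)\to0$ for each $j$. Thus $h=f_k/\rho_k-f_l/\rho_l$ is orthogonal to every $f_j$, and so $h=0$. But then $\nu_k-\nu_l=E\{h(X)X\}=0$, a contradiction.

Hence, for large $m$, the only complete pattern is a permutation. It is eventually the identity, because $P(g_m=k,Y=k)\to E(f_k^2)>0$ for each $k$. ∎

**Lemma 3.** *If $X(\psi)$ is unimodal, then any rule $g$ based on $\psi$ satisfies $\min\{P(g=k),P(g=l)\}\le P(g=0)$ for distinct windows $k$ and $l$.*

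*Proof.* Between the two windows lies a closed interval $I$ of length 2 that meets no window. Away from the mode there is a density, monotone on each side. If the mode is outside $I$, then $I$ has at least the mass of the window on the far side from the mode. If the mode is in $I$, the density on $I$ is at least the smaller of its suprema over the two windows. ∎

Finally, we need uniform deviation bounds. Any $m$ closed half-spaces in $\mathbb R^p$ produce at most $(m+1)^p$ membership vectors. Hence rules of dimension $r$ with $L$ windows label $N$ given curves in at most
$$(2LN+1)^{r+L} \tag{A.1}$$
ways.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They state that if a class of events has at most $\mathcal N$ traces on any $2n$ points then, for a random sample and with probability at least $1-2\delta$, all its members satisfy
$$|P(F)-P_n(F)|^2\le4n^{-1}\log(4\mathcal N/\delta)\max\{P(F),P_n(F)\}.$$
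Fix an event $B$ and consider the sets $F=\{g(X)=l\}\cap B$, $0\le l\le L$. When $r+L<n$ and $n\ge4$, (A.1) gives $\mathcal N\le n^{4(r+L)}$. Take $\delta=4n^{-4}$, sum over $(r,L)$ and apply the Borel–Cantelli lemma. Almost surely, for all large $n$ and all rules,
$$|P(F)-P_n(F)|^2\le24\,\Delta(g)\max\{P(F),P_n(F)\}. \tag{A.2}$$
The case $r+L\ge n$ is trivial. In particular, each of $P(F)$ and $P_n(F)$ is at most twice the other plus $24\Delta(g)$. Applying this with $B=\{Y=k\}$ to rules that nearly attain $\epsilon_n$, we obtain
$$\hat\epsilon_n=O(\epsilon_n)\quad\text{almost surely}. \tag{A.3}$$

### A.2 Proof of Theorem 1

*Length of the list.* We may assume that $\hat v>0$. Define $Au=\hat v^{-1/2}n^{-1}\sum_iu_i(X_i-\bar X)$. As an operator from $(\mathbb R^n,\|\cdot\|_n)$ to $L_2(\mathcal I)$, $A$ has Hilbert–Schmidt norm 1, and $\hat\omega(g)=\min_{k<l}\|Au_g^{kl}\|^2$.

For listed rules $g_1,\ldots,g_m$, put $v_j=\bigotimes_{k<l}u_{g_j}^{kl}$. These are unit vectors whose pairwise inner products are at most $\eta^J/2$ in absolute value. The largest eigenvalue of their Gram matrix is therefore at most $1+m\eta^J/2$. Since $A^{\otimes J}$ has Hilbert–Schmidt norm 1,
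$$m\eta^J\le\sum_j\|A^{\otimes J}v_j\|^2\le1+m\eta^J/2 .$$
Thus $m\le2\eta^{-J}$. Also, disjoint pairs $(k,l)$ give orthonormal vectors $u_g^{kl}$, so a nonempty list requires $\lfloor K/2\rfloor\eta\le1$.

*An event of high probability.* By reducing $\epsilon_0$ we may assume that $n>2K^2$. Condition on $Z_1,\ldots,Z_n$. For a rule $g$ with $K$ windows, let $S_i$ be the pattern of $Z_i$, so that $g(X_i)=S_i(Y_i)$. Let $\gamma(g)$ be the proportion of incomplete $S_i$. By (A.1), rules of dimension $r$ produce at most $n^{2(r+K)}$ arrays $(S_1,\ldots,S_n)$, and the set of these arrays does not depend on the labels.

Fix one array and put $x=4(r+K)\log n$. The number $N$ of indices with $S_i(Y_i)=0$ is a sum of independent indicators, with mean $\mu\ge\rho n\gamma(g)$. Since $E(e^{-N})\le e^{-\mu/2}$, we have $P(N\le\mu/2-x)\le e^{-x}$. Outside that event,
$$\gamma(g)\le 2\rho^{-1}\{P_n(g=0)+4\Delta(g)\}\le8\,\widehat T(g)/\rho. \tag{A.4}$$
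For each complete pattern $s$ in the array and each $k$, Hoeffding's inequality gives
$$|P_n(S=s,Y=k)-\rho_kP_n(S=s)|\le2\Delta(g)^{1/2}, \tag{A.5}$$
except with probability at most $2e^{-2x}$. By Lemma 1 there are at most $K^2$ pairs $(s,k)$. Hence (A.4) and (A.5) hold for all rules with $K$ windows, except with probability at most
$$(1+2K^2)\sum_{r\ge1}n^{-2(r+K)}\le n^{-2}.$$
We assume from now on that they hold, and that $\hat\omega(Y)\ge\eta'$ and $\hat\epsilon_n\le\epsilon_0$.

*Blind rules do not exclude the truth.* Below, constants implied by $O(\cdot)$ depend only on $K$ and $\rho$. Let $g^*$ attain $\hat\epsilon_n$, so that $\widehat T(g^*)\le\hat\epsilon_n$. Summing (A.5) over the complete patterns of $g^*$ and using (A.4) gives $P_n(Y=k)=\rho_k+O(\hat\epsilon_n^{1/2})$.

For small $\epsilon_0$, the vectors $u_Y^{kl}$ formed from the true labels therefore have bounded entries. Since $g^*$ mislabels a proportion at most $\hat\epsilon_n$ of the curves,
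$$\|u_{g^*}^{kl}-u_Y^{kl}\|_n=O(\hat\epsilon_n^{1/2}). \tag{A.6}$$
As $A$ is a contraction, $\hat\omega(g^*)\ge\eta$ when $\epsilon_0$ is small enough.

Now let $g$ be a listed rule that is blind to the pair $k\ne l$ and has $\widehat T(g)\le\hat\epsilon_n$. By (A.4) and (A.5), for $0\le j\le K$,
$$P_n(g=j\mid Y=k)=\sum_{s\text{ complete}:\ s(k)=j}P_n(S=s)+O(\hat\epsilon_n^{1/2}).$$
The sum is unchanged if $k$ is replaced by $l$. Hence $\langle u_Y^{kl},1\{g=j\}\rangle_n=O(\hat\epsilon_n^{1/2})$.

Let $\bar u$ be the orthogonal projection of $u_Y^{kl}$ on the vectors that are constant on each set $\{g=j\}$. Its entries are averages of those of $u_Y^{kl}$, and so are bounded. Thus $\|\bar u\|_n^2=\langle u_Y^{kl},\bar u\rangle_n=O(\hat\epsilon_n^{1/2})$. With (A.6), this shows that for every permutation the factor indexed by $(k,l)$ in $a(g^*,g)$ is $O(\hat\epsilon_n^{1/4})$. The other factors are at most 1. For small $\epsilon_0$ we conclude that $a(g^*,g)\le\eta^J/2$.

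*Conclusion.* By induction, as long as all listed rules are blind, $g^*$ still qualifies, so a further rule with $\widehat T\le\hat\epsilon_n$ is appended. The list is finite, so it contains a rule $g$ that is not blind and has $\widehat T(g)\le\hat\epsilon_n$. Its only complete pattern is a permutation. Therefore $d_n(g,Y)\le\gamma(g)$, and (A.4) completes the proof. ∎

### A.3 Proof of Theorem 2

Assume that $E(X)=0$. All identities below hold up to null sets.

*Two clusterings.* Let $X=\nu_Y+Z=\nu'_{Y'}+Z'$ be ideal clusterings, with $Y=y(X)$ and $Y'=y'(X)$. Put
$$S=\big(y'(\nu_k+Z)\big)_k,\qquad S'=\big(y(\nu'_l+Z')\big)_l .$$
Then $Y'=S(Y)$ and $Y=S'(Y')$.

Choose rules $g_m$ such that, almost surely, $g_m(X)=Y'$ for all large $m$. After passing to a subsequence and renaming labels, their centres are in increasing order. The law of $\nu_k+Z$ is absolutely continuous with respect to that of $X$. Hence any two values of $S$ having positive probability are complete patterns of a common $g_m$, and parts (i) and (ii) of Lemma 1 apply to them. List these values in increasing order as $s_1,\ldots,s_q$. In the same way, list those of $S'$ as $s'_1,\ldots,s'_{q'}$.

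The next step adapts the corner argument of Peters et al. (2011). Form a bipartite graph by joining $k$ to $l$ when $P(Y=k,Y'=l)>0$. Since $S$ is independent of $Y$, the neighbours of $k$ are $s_1(k)<\cdots<s_q(k)$. Likewise, those of $l$ are $s'_1(l)<\cdots<s'_{q'}(l)$.

Let $k^*$ be the largest value of $Y$ in a connected component. Every neighbour $l$ of $k^*$ has $s'_{q'}(l)=k^*$. By Lemma 1(i), all these $l$ have the same set of neighbours. Each member of that set is joined to all $q$ neighbours of $k^*$, and hence to nothing else. So every component is a complete bipartite graph.

Let $G$ be the component containing $Y$ and $Y'$; it is a function of either. Within $G$, the label $Y'$ has rank $j$ exactly when $S=s_j$. Thus $\sigma(Y')=\sigma(G,S)$, and similarly $\sigma(Y)=\sigma(G,S')$. Since $(Y,G)$ is independent of $(Z,S)$,
$$\nu'_{Y'}=E(X\mid G,S)=E(X\mid G)+E(Z\mid S).$$
By symmetry, $\nu_Y=E(X\mid G)+E(Z'\mid S')$. It follows that
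$$Z-E(Z\mid S)=Z'-E(Z'\mid S').$$
Call this function $R$. Then $\sigma(Z)=\sigma(S,R)$ and $\sigma(Z')=\sigma(S',R)$.

Now $(G,S')$ is independent of $(S,R)$, and $(G,S)$ is independent of $(S',R)$. So $G,S,S',R$ are mutually independent. Each of $Y,Z,Y',Z'$ generates the same $\sigma$-field as two of them, and therefore the four corresponding conditional expectations commute.

*Finitely many clusterings.* The passage from commuting pairs to independent factors is in the spirit of Tsirelson (2014). Let $Y^1,\ldots,Y^N$ be ideal, with noises $Z^1,\ldots,Z^N$. Write $E_i^1$ and $E_i^0$ for conditional expectation given $Y^i$ and $Z^i$, respectively. For $w\in\{0,1\}^N$, put $U_w=E_1^{w_1}\cdots E_N^{w_N}X$. Since $(E_i^0+E_i^1)X=X$,
$$X=\sum_wU_w,\qquad E(X\mid Y^i)=\sum_{w:\,w_i=1}U_w .$$
By commutation, $U_w$ is a function of $Y^i$ if $w_i=1$, and of $Z^i$ otherwise. Splitting the family by $w_1$, then by $w_2$, and so on, shows that the $U_w$ are independent. Because the cluster means are distinct, $Y^i$ and $(U_w:w_i=1)$ determine each other. The number of clusters of $Y^i$ is thus the product of the numbers of values of these terms.

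Suppose one such term takes distinct values $u$ and $u'$, with probabilities $p$ and $p'$. Fixing the other terms gives two clusters of $Y^i$ whose means differ by $u-u'$ and whose probabilities are at most $p$ and $p'$. Hence
$$\omega(Y^i)\,E\|X\|^2\le\frac{pp'}{p+p'}\|u-u'\|^2\le p\|u\|^2+p'\|u'\|^2\le E\|U_w\|^2 .$$
If every $Y^i$ has strength at least $\eta$, then at most $\lfloor1/\eta\rfloor$ terms with $w\ne0$ are nonzero. Distinct clusterings use distinct nonempty sets of these terms, and one with a prime number of clusters uses a single term. This proves (i).

*All clusterings.* By (i) there are at most countably many ideal clusterings. Enumerate them and let $N$ grow. At each step every term splits into two independent parts, one of which may be zero. For fixed $i$, the number of nonzero terms in $E(X\mid Y^i)$ is nondecreasing and bounded, so those terms eventually stop changing.

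Let $U_1,U_2,\ldots$ be the distinct final terms obtained from all $i$. For every $m$, the functions $U_1,\ldots,U_m$ and $X-\sum_{j\le m}U_j$ are independent. Hence $\sum_jU_j$ converges in mean square, and $Z_0=X-\sum_jU_j$ is independent of the $U_j$. This gives the decomposition.

In (ii), the condition on $(\rho_k)$ implies that exactly one $U_j$ is a function of $Y$. The condition on $Z$ implies that none is a function of $Z$. So there is only one $U_j$, and only one ideal clustering. ∎

### A.4 Proof of Theorem 3

Since $\hat\omega(Y)\to\omega(Y)$ almost surely, Theorem 1, (A.3) and the Borel–Cantelli lemma provide rules $g_n^\circ\in\mathcal L_K$ for which $\widehat T(g_n^\circ)$ and $d_n(g_n^\circ,Y)$ are $O(\epsilon_n)$. This proves (i).

Let $P_X$ be the law of $X$. Choose a countable algebra $\mathcal A$ of $P_X$-continuity sets that generates the Borel $\sigma$-field. We work on an event of probability one on which two further properties hold:

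- the empirical distributions of the curves, overall and within each population, converge weakly, together with their second moments;
- (A.2) holds eventually for each set in $\mathcal A$ and each cluster of each ideal clustering.

For any rules $g_n$ with a bounded number of windows, put $\mu_{nk}=n^{-1}\sum_i1\{g_n(X_i)=k\}\delta_{X_i}$. These measures are dominated by the empirical distribution, so they are tight and integrate $\|x\|^2$ uniformly. Every subsequence therefore has a further subsequence on which the number of windows is constant and each $\mu_{nk}$ converges weakly, with its first two moments, to some $\mu_k$. If no $\mu_k$ is zero, then the cluster means converge, and the residual distributions converge in Wasserstein distance.

For $g_n=g_n^\circ$, the limits are the measures $P(X\in\cdot\,,Y=k)$ in some order. Hence $\widehat D(g_n^\circ)\to0$, and so
$$\widehat T(\hat g)+\widehat D(\hat g)\to0. \tag{A.7}$$

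Now take $g_n=\hat g$, which has at most $2/\eta+1$ windows, and pass to a subsequence as above. By (A.7), $\sum_k\mu_k=P_X$, so $d\mu_k=f_k\,dP_X$ with $\sum_kf_k=1$. No $\mu_k$ is zero. Otherwise, choosing $l$ with $\mu_l\ne0$, we would have
$$\eta\hat v\le\hat\rho_k\|\bar X_k-\bar X_l\|^2\le2\int\|x\|^2\,d\mu_{nk}+2\hat\rho_k\|\bar X_l\|^2\to0 .$$
Define a label $Y'$, possibly randomised, by $P(Y'=k\mid X)=f_k(X)$. Its strength is at least $\eta$. By (A.7), the law of $X-E(X\mid Y')$ given $Y'=k$ does not depend on $k$. Thus $(X,Y')$ satisfies (2.1) and (2.2).

Since $\Delta(\hat g)\to0$, (A.2) gives, for each $B\in\mathcal A$,
$$\int_B1\{\hat g=k\}\,dP_X=\mu_{nk}(B)+o(1)\to\int_Bf_k\,dP_X .$$
The indicators are bounded, so they converge weakly to $f_k$ in $L_2(P_X)$. By Lemma 2, $P\{\hat g(X)\ne Y'\}\to0$, where $\hat g$ is held fixed in the probability. Hence $Y'$ is ideal, and (A.2) gives $d_n(\hat g,Y')\to0$. As the initial subsequence was arbitrary, (ii) follows.

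In case (iii), $\hat g$ and $g_n^\circ$ eventually both belong to $\mathcal L_K$, and both have vanishing error, so their affinity tends to 1. Distinct entries of $\mathcal L_K$ have affinity below $1/2$. Thus $\hat g=g_n^\circ$ for all large $n$. ∎

### A.5 Proof of Theorem 4

We use a randomisation of the type in Antos and Lugosi (1998). Let $Y$ be uniform on $\{1,2\}$. Let $T$ be an independent nonnegative integer with $P(T\ge j)=j^{-\beta}/10$ for $j\ge1$, and write $p_j=P(T=j)$. For $\sigma\in\{0,1\}^{\mathbb N}$, put
$$X=Y\chi_1+(\sigma_T\chi_1+2^{-T}\chi_{T+1})\,1\{T\ge1\}.$$
After centring the noise, this satisfies (2.1) and (2.2) with $E\|Z\|^2\le1/8$, so $\omega(Y)\ge2/3$. The function $\psi=\chi_1-\sum_{j<r}2^j\sigma_j\chi_{j+1}\in V_r$ gives $X(\psi)=Y+\sigma_T1\{T\ge r\}$. Hence $c_r\ge r^\beta$.

Let $m=\lceil n^{1/(1+\beta)}\rceil$, and let $R_n(\sigma)$ be the probability that a new curve has $T\ge m$ and is misclassified. Then $m^\beta R_n\le1/10$. Now take the $\sigma_j$ to be independent fair bits. Suppose that the new curve has $T=j\ge m$, that no training curve has $T=j$, and that $Y+\sigma_j=2$. Given everything observed, its label is then uniform. Since $p_j\le\beta/n$ for $j\ge m$, for large $n$ we obtain
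$$E\{R_n(\sigma)\}\ge\frac14\sum_{j\ge m}p_j(1-p_j)^n\ge\frac{m^{-\beta}}{40}(1-\beta/n)^n .$$
The reverse Fatou lemma shows that $\limsup_n m^\beta R_n(\sigma)>0$ on a set of $\sigma$ of positive probability. ∎

### A.6 Proof of Theorem 5

*A family of models.* Let $\phi_m$ be the trigonometric basis. Let $\xi_1,\xi_2,\ldots$ be fair signs and $N_1,N_2,\ldots$ standard normal variables, all independent. For $\tau\in\mathbb N^{\mathbb N}$ and $\sigma\in\{\pm1\}^{\mathbb N}$, put
$$X=\sum_{m\ge1}2^{-m}\big(\sigma_mm^{-1/2}\xi_{\tau_m}+N_m\big)\phi_m .$$
Call $j$ *heavy* if $\sum_{m:\tau_m=j}m^{-1}=\infty$. We claim that if $j$ is the only heavy index, then the model with label $\xi_j$ belongs to $\mathcal P$.

The covariance function of the noise is bounded, and the normal terms make it strictly positive definite. Its projections are weighted sums of independent signs and normal variables, so have kurtosis at most 3. Projecting on $\sum_{m\le M,\,\tau_m=j}2^m\sigma_mm^{-1/2}\phi_m$ gives a ratio $4\sum_{m\le M,\,\tau_m=j}m^{-1}$ in (2.3), which proves (2.4).

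It remains to check uniqueness. Let $Y'$ be any ideal clustering. Given $\xi=(\xi_1,\xi_2,\ldots)$, the curve $X$ is Gaussian. Applying Lemma 3 conditionally to rules that approximate $Y'$ gives
$$\min\{P(Y'=k\mid\xi),P(Y'=l\mid\xi)\}=0\qquad(k\ne l).$$
Thus $Y'$ is a function of $\xi$. For $i\ne j$, changing $\xi_i$ replaces the conditional Gaussian law by an equivalent one, by the Cameron–Martin theorem, and so leaves this function unchanged. By Kolmogorov's zero–one law, $Y'$ is a function of $\xi_j$ alone. This proves the claim.

*Continuity.* Let $R_n(\tau,j)$ be the expected error of $\hat y_n$ relative to the labels $\xi_j$, averaged over independent fair signs $\sigma_m$. We show that it is continuous in $\tau$ for the product topology, using a standard second moment calculation (Ingster and Suslina, 2003).

Condition on the $\xi$'s of all $n$ curves. The vectors formed by their $m$th coefficients, multiplied by $2^m$, are independent over $m$. Their laws are $\frac12N(v_m,I_n)+\frac12N(-v_m,I_n)$, with $|v_m|^2=n/m$. The likelihood ratio of such a law to $N(0,I_n)$ has second moment $\cosh(n/m)\le\exp\{n^2/(2m^2)\}$. Hence, if $\tau$ and $\tau'$ agree in their first $M$ terms,
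$$|R_n(\tau,j)-R_n(\tau',j)|\le[\exp\{n^2/(2M)\}-1]^{1/2}.$$

*Forcing several answers at once.* We always have $d_n\le1/2$ here. Suppose that the supremum in the theorem is less than some $c<1/2$. By the reverse Fatou lemma,
$$\limsup_nR_n(\tau,j)<c\quad\text{whenever } j \text{ is the only heavy index of }\tau. \tag{A.8}$$
We use a variant of the locking sequence argument of Blum and Blum (1975). For a finite word $w$ and an integer $b$, let $[w,b]$ be the set of sequences that begin with $w$ and whose later terms all exceed $b$.

We claim that, for any $[w,b]$ and $j>b$, there exist an extension $w'$ of $w$ by terms exceeding $b$, an integer $b'\ge j$ and an $n_0$ such that
$$R_n(\tau,j)\le c\quad\text{for all }\tau\in[w',b']\text{ and }n\ge n_0 .$$
Suppose not, and put $w_0=w$. Given $w_{t-1}$, there are $n_t\ge t$ and $\tau\in[w_{t-1},j+t]$ with $R_{n_t}(\tau,j)>c$. By continuity, some initial segment of $\tau$ extending $w_{t-1}$ forces this inequality for every continuation. Form $w_t$ by appending to that segment a run of $j$'s over which $\sum m^{-1}\ge1$. In the limiting sequence, $j$ is heavy and every other index occurs finitely often. Yet $R_{n_t}>c$ for all $t$, contradicting (A.8).

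Apply this claim $L$ times in succession, and take $\tau$ in the last of the resulting nested sets. There are distinct $j_1,\ldots,j_L$ such that $R_n(\tau,j_l)\le c$ for every $l$ and all large $n$. Code $\hat y_n$ by signs, and let $\xi^{(l)}\in\{\pm1\}^n$ contain the values of $\xi_{j_l}$ in the sample. Then
$$\sum_{l=1}^L\{1-2d_n(\hat y_n,\xi_{j_l})\}=\sum_{l=1}^L|\langle\hat y_n,\xi^{(l)}\rangle_n|\le\max_{\pm}\Big\|\sum_{l=1}^L\pm\xi^{(l)}\Big\|_n .$$
The right side is bounded and tends to $L^{1/2}$ almost surely. Taking expectations gives $L(1-2c)\le L^{1/2}$, which is false for large $L$. ∎

### A.7 Proof of Theorem 6

By (A.2), for large $n$ every admissible rule satisfies, for each of its windows $l$,
$$P(g=l)\ge\{100\,\widehat T(g)-24\Delta(g)\}/2>24\,\widehat T(g)\ge P(g=0).$$
Let $\pi(k)$ be a window of largest probability under population $k$. By Lemma 3,
$$P(g=l,Y=k)\le P(g=0,Y=k)\qquad\text{for }l\ne\pi(k).$$
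A window outside the range of $\pi$ would therefore have $P(g=l)\le P(g=0)$. Hence $\pi$ is onto, and $g$ has at most $K$ windows.

The proof of (A.3) does not use the translation structure, and it shows that a rule attaining $\hat\epsilon_n$ is eventually admissible. So $\tilde g$ has exactly $K$ windows, its map $\pi$ is a permutation, and $\widehat T(\tilde g)=O(\epsilon_n)$. Finally,
$$P\{\tilde g(X)\ne\pi(Y)\}\le K\,P(\tilde g=0)\le24K\,\widehat T(\tilde g),$$
and (A.2) transfers this bound to the sample. ∎

### A.8 Proof of Theorem 7

Name the populations so that they match the pilot clusters. Let $\delta_n=\min_r(c_r^{-1}+rn^{-1}\log n)$, which tends to zero. At a minimising $r$, choose $\psi\in V_r$ and $b$ such that $W_i=\pm4+Z_i(\psi)$, with the plus sign for population 2, and $\operatorname{var}Z(\psi)=64/c_r$. This choice satisfies the constraint with probability tending to one, and $(|W_i|-5)_+\le Z_i(\psi)^2$. So the minimum of the criterion is $O_p(\delta_n)$.

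Now let $W(x)=x(\psi)-b$ be the selected function. Bound (A.2) applies to slabs and their complements, through rules with one window. It extends to half-spaces by monotone limits. Since $1\{|W|>6\}\le(|W|-5)_+$, we obtain $P(|W|>6)=O_p(\delta_n)$.

Let $\bar W$ be $W$ truncated to $[-5,5]$. Each of the following replacements changes the two pilot means by $o_p(1)$: $W$ by $\bar W$, then the pilot clusters by the true ones, then sample means by expectations. The last follows by integrating (A.2) over half-spaces. Hence
$$E(\bar W\mid Y=2)-E(\bar W\mid Y=1)\ge7-o_p(1).$$
Truncation is nondecreasing and 1-Lipschitz, so $(\nu_2-\nu_1)(\psi)>6$ with probability tending to one.

On that event, $W(\nu_1+z)\ge0$ implies $W(\nu_2+z)>6$, and $W(\nu_2+z)\le0$ implies $W(\nu_1+z)<-6$. The sign of $W$ therefore misclassifies with probability at most $P(|W|>6)/\rho=O_p(\delta_n)$. A last application of (A.2) gives the same order for the error in the sample. ∎
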